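# The Cost of Releasing Quantum Data with Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—A curator holds $n$ quantum records of dimension $D$ and is asked for $m$ copies of their average state, which has rank at most $r$. We determine how many records are needed to answer with $\varepsilon$-differential privacy and trace-distance error $\alpha$, up to factors depending only on $m$, $\varepsilon$ and $\alpha$. The number is $\min\{D,r\sqrt D\}$ if privacy is required on product databases, $\min\{D,(r^2D^m)^{1/(m+1)}\}$ if it is required on entangled databases, and $rD$ if the adversary may also be entangled with the database. One mechanism attains all three bounds. For pure states it needs quadratically fewer records than depolarizing noise to release one copy. On entangled databases, one copy of a pure state costs $\Theta(D^{1/2})$ records but two copies cost $\Theta(D^{2/3})$, whatever mechanism is used. The upper bound for entangled databases rests on a dimension-free monogamy inequality.**

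## I. Introduction

Many quantum algorithms for data analysis take as input copies of a density operator that summarises a data set. Principal component analysis [2] is a typical case, and it is most useful when this operator is close to having low rank. If the copies can be supplied with differential privacy [3], then every algorithm that consumes them is private too.

Zhou and Ying [1] defined differential privacy for quantum operations and illustrated it with this task. Their curator stores one quantum state per participant and answers with the average state, perturbed by depolarizing noise. In dimension $D$, this needs order $D$ participants for constant privacy and error. They compared the disturbance caused by three kinds of noise, and they stated composition theorems for unentangled inputs. Two questions remain. How well can the best of all quantum mechanisms do? What is the price of several answers when the records may be entangled?

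**Contributions of the paper:** We answer both questions, with tight dependence on dimension and rank, for any fixed number of answers and fixed privacy and error parameters (Theorem 1).

- We construct a mechanism that tests each record coherently against the others before releasing it. It is accurate on every product database whose average state is close to rank $r$. Its circuit has size polynomial in $n$ and $\log D$.
- We prove matching lower bounds for all quantum operations. Without a reference system, depolarizing noise turns out to be order-optimal for one answer exactly when $r=\Omega(\sqrt D)$.
- We show that, on entangled databases, $m$ copies of a pure state cost $\Theta(D^{m/(m+1)})$ records. Thus the restriction to unentangled inputs in [1] cannot be removed at a dimension-independent cost, even by redesigning the composed mechanism.

**Organisation of the paper:** Section II gives the definitions and the main theorem. Section III presents the mechanism. Section IV gives the lower bounds and their consequence for composition. Section V describes a circuit for the mechanism. The longer proofs are collected in Section VI, and Section VII discusses related work and open questions.

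## II. Basic Definitions

### A. Quantum States and Operations

Each record occupies a register with state space $\mathcal H=\mathbb C^D$. A *mechanism* is a completely positive, trace-preserving map $\mathcal M$ from $n$ registers to $m$ registers. We write $\tau(\rho,\sigma)=\frac12\mathrm{Tr}|\rho-\sigma|$ for trace distance, $\mathrm{KL}$ for quantum relative entropy, and $(k)_p=k(k-1)\cdots(k-p+1)$.

Let $\Psi$ be an operator whose tensor factors are indexed by a set $J$, and let $s:J\hookrightarrow S$ be an injection into a set of registers. Then $\Psi_s$ denotes $\Psi$ with its factor $a$ acting on register $s(a)$.

### B. Permutations of Registers

We use the following facts; see [7], [8] for the first three.

**(F1)** Schur–Weyl duality gives $\mathcal H^{\otimes n}=\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal P_\lambda$. Here $\lambda$ runs over Young diagrams with $n$ boxes and at most $D$ rows, and $\mathcal Q_\lambda$, $\mathcal P_\lambda$ are irreducible representations of the unitary and symmetric groups. Under permutations of $k$ of the registers, $\mathcal P_\lambda$ contains exactly those $\mathcal P_\mu$ with $k$ boxes for which $\mu\subseteq\lambda$.

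**(F2)** The *content* $c(x)$ of a box $x$ is its column number minus its row number. For $i\notin S$, let $X=\sum_{j\in S}(i\,j)$ be the sum of the swaps of $i$ with members of $S$. On the subspace where $S$ has diagram $\mu$ and $S\cup\{i\}$ has diagram $\mu^+$, the operator $X$ equals the content of the box $\mu^+\setminus\mu$.

**(F3)** If $\Pi$ is a projector of rank $r$ on $\mathcal H$, then $\sum_i\Pi_i\le\lambda_1+\dots+\lambda_r$ on the component $\lambda$.

**(F4)** If $\lambda$ is measured on the maximally mixed state of $(\mathbb C^r)^{\otimes n}$, then $\mathbb E\lambda_1\le n/r+2\sqrt n$ (O'Donnell and Wright [6]).

### C. Quantum Differential Privacy

We use the privacy inequality of [1]. As in the example of [1] and in [4], adjacent databases differ in one participant's register. There are three natural choices of which databases to protect.

**Definition 1** (Adjacency)**.** *States $\xi,\xi'$ are adjacent if $\mathrm{Tr}_i\,\xi=\mathrm{Tr}_i\,\xi'$ for some record $i$, where:*

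1. *in model $\mathsf P$, both are product states of the $n$ records;*
2. *in model $\mathsf E$, they are arbitrary states of the $n$ records;*
3. *in model $\mathsf R$, they are arbitrary states of the records and a reference system, which the adversary receives together with the output.*

**Definition 2** (Privacy)**.** *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private in a model if, for all adjacent $\xi,\xi'$ and all operators $0\le\Phi\le I$ on the adversary's system,*
$$\mathrm{Tr}[\Phi\mathcal M(\xi)]\le e^\varepsilon\,\mathrm{Tr}[\Phi\mathcal M(\xi')]+\delta .$$
*If $\delta=0$, it is $\varepsilon$-differentially private.*

### D. The Averaging Query

**Definition 3** (Accuracy)**.** *A mechanism is $\alpha$-accurate for rank $r$ if $\tau(\mathcal M(\rho^{\otimes n}),\rho^{\otimes m})\le\alpha$ for every state $\rho$ of rank at most $r$.*

The curator holds only the registers and does not know $\rho$ or its support. Let $n_{\mathsf P},n_{\mathsf E},n_{\mathsf R}$ be the least $n\ge1$ for which some mechanism is both $\alpha$-accurate for rank $r$ and $\varepsilon$-differentially private in the given model.

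**Theorem 1** (Main Theorem)**.** *Fix $m\ge1$, $\varepsilon>0$ and $\alpha\in(0,1)$. For all $1\le r\le D$,*
$$n_{\mathsf P}=\Theta\big(\min\{D,\ r\sqrt D\}\big),\qquad n_{\mathsf E}=\Theta\big(\min\{D,\ (r^2D^m)^{\frac1{m+1}}\}\big),\qquad n_{\mathsf R}=\Theta(rD),$$
*with constants depending only on $m,\varepsilon,\alpha$. The lower bounds also hold for $(\varepsilon,\delta)$-differential privacy with $\delta\le D^{-(m+1)}$.*

## III. The Filtering Mechanism

### A. Construction

The mechanism has a parameter $t\in(0,1]$, and we assume $t^2n\ge m$. Put
$$\nu=t^2n,\qquad h=\frac{t^2n}{r},\qquad f(x)=\min\Big\{1,\frac{1+x^2}{h^2}\Big\},\qquad g(k)=\sum_{J\subseteq[m]}\nu^{m-|J|}(k)_{|J|}.$$

For $S\subseteq[n]$, let $\omega_S$ be the central element of the group algebra of permutations of $S$ that acts on $\mathcal P_\mu$ as $\prod_{x\in\mu}f(c(x))$. Thus $0<\omega_S\le I$ and $\omega_\emptyset=I$. Define
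$$Z=\sum_{S\subseteq[n]}t^{|S|}g(|S|)\,\omega_S,\qquad K_S=\big(t^{|S|}g(|S|)\,\omega_SZ^{-1}\big)^{1/2}.$$
The element $Z$ is positive definite and invariant under conjugation by permutations, so it is central. Hence $K_S$ is well defined and $\sum_SK_S^2=I$.

> **Algorithm 1: The filtering mechanism $\mathcal M_t$**
>
> 1. Perform the measurement $\{K_S\}$ on the database, obtaining a set $S$.
> 2. Choose $J\subseteq[m]$ and $s:J\hookrightarrow S$, giving each pair probability $\nu^{m-|J|}/g(|S|)$.
> 3. In each position $a\in J$, output register $s(a)$. In every other position, output $I/D$.

### B. Privacy and Accuracy

Put $\kappa=\nu/D$ and $\ell=\min\{1,mn/h^2\}$, and let
$$b_{\mathsf P}=\frac m\kappa,\qquad b_{\mathsf E}=2m(8m)^m\max\{\kappa^{-1},\kappa^{-m}\},\qquad b_{\mathsf R}=\frac{mD}\kappa .$$

**Theorem 2.** *In each of the three models, $\mathcal M_t$ is $6t$-differentially private whenever the corresponding number $b$ satisfies $\ell b\le1$.*

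In model $\mathsf E$ we must limit the entanglement between one record and the other released registers. The following inequality does so with no dependence on dimension.

**Lemma 1** (Monogamy)**.** *Let $\Psi\ge0$ act on $\mathcal H_0\otimes\mathcal H^{\otimes p}$. For $J\subseteq[p]$, let $\Psi^J$ be its partial trace over $\mathcal H_0$ and the factors outside $J$. For every set $S$ of registers other than $0$,*
$$\sum_{s:[p]\hookrightarrow S}\Psi_{0,s}\ \le\ 2(4p)^p\ I_0\otimes\sum_{J\subseteq[p]}\ \sum_{s:J\hookrightarrow S}\Psi^J_s ,$$
*where $0^0=1$.*

Accuracy requires neither identical records nor an exact rank bound.

**Theorem 3.** *Let $\xi=\rho_1\otimes\dots\otimes\rho_n$ and $\bar\rho=\frac1n\sum_i\rho_i$. Let $\eta$ be the sum of all but the $r$ largest eigenvalues of $\bar\rho$. For an absolute constant $C$,*
$$\tau\big(\mathcal M_t(\xi),\bar\rho^{\otimes m}\big)\le C\sqrt{m\beta},\qquad\text{where }\beta=t+\eta+\frac{m\ln(1+n)}{tn}.$$

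These three statements are proved in Subsections VI-A to VI-C.

*Proof of the upper bounds in Theorem 1.* Choose $t\le\min\{1,\varepsilon/6\}$ with $C\sqrt{2mt}\le\alpha$. Let $n$ be at least a large constant times the claimed bound. Then $t^2n\ge m$ and $m\ln(1+n)/(tn)\le t$, so Theorem 3 gives accuracy.

Up to factors depending on $m$ and $t$, the number $\ell$ is $\min\{1,r^2/n\}$, and the three values of $b$ are
$$D/n,\qquad\max\{D/n,(D/n)^m\},\qquad D^2/n .$$
This gives $\ell b\le1$ in models $\mathsf P$ and $\mathsf R$, and in model $\mathsf E$ when $r^2\ge D$. When $r^2<D$, we have $(r^2D^m)^{1/(m+1)}\ge r\sqrt D$. So both $r^2D/n^2$ and $r^2D^m/n^{m+1}$ are small, and again $\ell b_{\mathsf E}\le1$. Theorem 2 now applies. □

### C. Comparison with the Depolarizing Mechanism

Releasing a random record with depolarizing probability $p$ has privacy parameter $\ln(1+(1-p)D/(pn))$ [1, Theorem 3]. Equality is attained when one of $n$ identical pure records is replaced by an orthogonal one. So this mechanism needs $\Theta(D)$ records at every rank. The optimal orders are as follows.

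| Task | $\mathsf P$ | $\mathsf E$ | $\mathsf R$ |
|---|---|---|---|
| one copy of a pure state | $D^{1/2}$ | $D^{1/2}$ | $D$ |
| two copies of a pure state | $D^{1/2}$ | $D^{2/3}$ | $D$ |
| three copies of a pure state | $D^{1/2}$ | $D^{3/4}$ | $D$ |
| a fixed number of copies, any rank | $D$ | $D$ | $D^2$ |

### D. An Illustrative Example

The following picture explains the exponents and is not used in the proofs. Suppose that all records are $|0\rangle$ except one, which is $|1\rangle$. Plain sampling reveals the exception with probability $1/n$. Noise can place only about $1/D$ on each direction, so we need $n\gtrsim D$. The filter admits the exception with probability about $1/n$. The leak drops to $1/n^2$, and $n\approx\sqrt D$ suffices.

Now let the exceptional record be maximally entangled with a second exception, whose position is in uniform superposition over the other registers. The filter does not suppress such a symmetric excitation, since excitations of this kind are what distinguish $|0\rangle^{\otimes n}$ from copies of a nearby state. Two outputs therefore contain the entangled pair with probability about $1/n^3$. Noise places only $1/D^2$ on that pair, so we need $n\gtrsim D^{2/3}$.

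## IV. Lower Bounds and Composition

**Theorem 4.** *Fix $m\ge1$ and $\alpha\in(0,1)$. There are $c,\gamma,D_0>0$ such that the following holds whenever $D\ge D_0$ and $r\le\gamma D$. Let $\mathcal M$ be $\alpha$-accurate for rank $r$ and $(\varepsilon,\delta)$-differentially private, and put $u=\min\{r^2,n\}$. Then:*

1. *in model $\mathsf P$, $\;cu/n^2\le e^\varepsilon/D+\delta$;*
2. *in model $\mathsf E$, if $n\le D$, $\;cu/n^{m+1}\le e^\varepsilon\big(D^{-m}+D^{-2}n^{1-m}\big)+\delta$;*
3. *in model $\mathsf R$, $\;cu/n^2\le e^\varepsilon/D^2+\delta$.*

The proof is in Subsection VI-D.

*Proof of the lower bounds in Theorem 1.* The claims are trivial for bounded $D$. For large $D$, replace $r$ by $\min\{r,\lfloor\gamma D\rfloor\}$, which changes the claimed bounds only by constant factors. In each inequality of Theorem 4, $\delta$ is absorbed by the other terms.

Part 1 gives $n=\Omega(r\sqrt D)$ if $u=r^2$, and $n=\Omega(D)$ if $u=n$. Likewise, part 3 gives $n=\Omega(\min\{rD,D^2\})=\Omega(rD)$.

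In model $\mathsf E$ we may assume $n\le D$. Part 2 gives either $n^{m+1}=\Omega(uD^m)$ or $n^2=\Omega(uD^2)$. Each of these implies the claim. □

For product databases, running private mechanisms on disjoint sets of records does not increase the privacy loss. For entangled databases the increase can be unbounded, and no other mechanism with the same functionality avoids it.

**Corollary 1.** *Fix $\varepsilon>0$. For all large $D$, there is a mechanism $\mathcal N$ on $n=O(\sqrt D)$ records that is $\varepsilon$-differentially private in model $\mathsf E$ and has the following property. Suppose that a mechanism on $2n$ records agrees with $\mathcal N\otimes\mathcal N$ within trace distance $1/4$ on all inputs $|\psi\rangle^{\otimes2n}$, and is $\varepsilon'$-differentially private in model $\mathsf E$. Then*
$$\varepsilon'\ge\tfrac12\ln D-O_\varepsilon(1).$$

*Proof.* Take $\mathcal N$ from Theorem 1 with $m=r=1$ and $\alpha=1/8$. The second mechanism is then $1/2$-accurate for rank one with two outputs. Part 2 of Theorem 4 gives $c/(2n)^3\le2e^{\varepsilon'}/D^2$. □

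## V. Algorithm for Implementing the Mechanism

The operator $Z$ is a sum of exponentially many terms, but the mechanism has a small circuit.

**Proposition 1.** *Fix $m$ and a rational $t\le1/2$, and let $D$ be a power of two. A circuit of size $\mathrm{poly}(n,\log D)$ implements a mechanism $\widehat{\mathcal M}$ such that $\widehat{\mathcal M}-(1-t)\mathcal M_t$ and $(1+t)\mathcal M_t-\widehat{\mathcal M}$ are completely positive. In particular, the privacy parameter increases by at most $3t$ and the error by at most $t$.*

*Proof.* The mechanism is invariant under permutations of the records, so we first permute them at random. The state becomes $\bigoplus_\lambda\xi_\lambda\otimes I/\dim\mathcal P_\lambda$, and by symmetry we may take $S=[k]$.

The operator $\omega_{[k]}$ is diagonal in Young's basis of $\mathcal P_\lambda$, which is indexed by standard tableaux. So Step 1 amounts to measuring $\lambda$, sampling $k$ and a tableau, and overwriting $\mathcal P_\lambda$ with that tableau. If $\mu$ is the shape of its first $k$ entries, the pair has weight
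$$\binom nkt^kg(k)\prod_{x\in\mu}f(c(x)).$$
Generalised phase estimation [11] moves $\lambda$ and the state of $\mathcal P_\lambda$ reversibly into an ancilla. It uses controlled permutations and Beals' Fourier transform over the symmetric group [10], both of polynomial size. We overwrite the ancilla and reverse this circuit.

It remains to sample. Pad the diagrams to $n$ rows and put $x_i=\mu_i-i+n$. Aitken's formula [9] says that the numbers of standard tableaux of shapes $\mu$ and $\lambda/\mu$ are
$$k!\det\Big[\frac1{(x_i-n+j)!}\Big]\qquad\text{and}\qquad(n-k)!\det\Big[\frac1{(\lambda_i-i+n-x_j)!}\Big].$$
The product of the factors $f(c(x))$ is proportional to $\prod_iw(x_i)$, where $w(x)=\prod_{c=1-n}^{x-n}f(c)$. Also $k=\sum_ix_i-\binom n2$.

Multiply $w(x)$ by $z^x$ for a formal variable $z$. By Cauchy–Binet, the total weight of each $k$ is then proportional to $t^kg(k)$ times a coefficient of one $n\times n$ polynomial determinant. The same computation can exclude prescribed values from $\{x_i\}$, by setting $w(x)=0$. It can require prescribed values by marking them with a second variable and taking the coefficient of the appropriate power. We can therefore sample $k$ and then $\mu$ in polynomial time. Uniform tableaux of the two shapes are sampled box by box from the same formula.

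Finally, the choice $J=\emptyset$ has probability at least $(1+n)^{-m}$ for every $S$. So the unnormalised Choi operator of $\mathcal M_t$ is at least $((1+n)D)^{-m}I$. A diamond-norm error of $t((1+n)D)^{-m}D^{-n}$ therefore suffices, and this precision has polynomial cost. □

## VI. Technical Proofs

### A. Proof of Lemma 1

By linearity, assume $\Psi=|\psi\rangle\langle\psi|$ with $\|\psi\|=1$, so that $\Psi^\emptyset=1$. Put $k=|S|$. If $p=0$ or $k<2p$, the left side is at most $(2p)^pI$, and we are done.

Otherwise put $q=\lfloor k/(2p)\rfloor\ge k/(4p)$. Both sides commute with permutations of $S$, so it suffices to compare their expectations in a state $\xi$ invariant under these permutations. Let $\zeta$ be a purification of $\xi$. The numbers $a=\mathrm{Tr}[\xi\Psi_{0,s}]$ and $a_J=\mathrm{Tr}[\xi\Psi^J_s]$ do not depend on $s$.

Choose pairwise disjoint subsets $T_1,\dots,T_p$ of size $q$ and $T'_1,\dots,T'_p$ of size $q-1$ in $S$. For disjoint sets $B_1,\dots,B_p$, define
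$$G(B_1,\dots,B_p)=\sum_{J\subseteq[p]}\ \sum_{s\in\prod_{j\in J}B_j}\Psi^J_s\ \ge I .$$
Let $W=G(T'_1,\dots,T'_p)$. For $s\in T_1\times\dots\times T_p$, let $G_s=G(T_1\setminus\{s_1\},\dots,T_p\setminus\{s_p\})$. Below, $s$ and $s'$ range over this product set.

We first show that, for any vectors $z_s$ on the systems other than $0$ and $s$,
$$\Big\|\sum_s\psi_{0,s}\otimes z_s\Big\|^2\le\sum_s\langle z_s|G_s|z_s\rangle .\tag{1}$$
Suppose that $s$ and $s'$ differ exactly on $J$. Write $\psi=\sum_e|e\rangle\otimes\psi^e$, where $|e\rangle$ runs over an orthonormal basis for $\mathcal H_0$ and the factors outside $J$. Then $\Psi^J=\sum_e|\psi^e\rangle\langle\psi^e|$, and
$$\langle\psi_{0,s}\otimes z_s,\ \psi_{0,s'}\otimes z_{s'}\rangle=\sum_e\Big\langle\,\langle\psi^e|_{s'_J}z_s,\ \langle\psi^e|_{s_J}z_{s'}\Big\rangle .$$
The modulus of this number is at most
$$\tfrac12\langle z_s|\Psi^J_{s'_J}|z_s\rangle+\tfrac12\langle z_{s'}|\Psi^J_{s_J}|z_{s'}\rangle .$$
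Summing over $s$ and $s'$ gives (1).

The operators $\Psi_{0,s}$, $G_s$ and $W$ act on disjoint registers. Let $\Pi_s$ be the spectral projector of $G_s-W$ onto $(-\infty,0]$, and put
$$y_s=\Pi_s\langle\psi|_{0,s}\,\zeta,\qquad Y=\sum_s\|y_s\|^2 .$$
A permutation exchanging each $T_j\setminus\{s_j\}$ with $T'_j$ preserves $\xi$ and $\Psi_{0,s}$, and it exchanges $G_s$ with $W$. Hence $\|y_s\|^2\ge a/2$, and $Y\ge q^pa/2$.

Let $v=\sum_s\psi_{0,s}\otimes y_s$, so that $\langle v,\zeta\rangle=Y$. By (1) and the choice of $\Pi_s$,
$$\|W^{-1/2}v\|^2\le\sum_s\langle y_s|G_sW^{-1}|y_s\rangle\le Y .$$
The Cauchy–Schwarz inequality now gives $Y^2\le Y\langle\zeta|W|\zeta\rangle$. Therefore
$$(k)_p\,a\le(4p)^pq^pa\le2(4p)^p\sum_J(q-1)^{|J|}a_J\le2(4p)^p\sum_J(k)_{|J|}\,a_J ,$$
which is the claim. □

### B. Proof of Theorem 2

We first bound the effect of admitting one more record.

**Lemma 2.** *Let $S\subseteq[n]\setminus\{i\}$ and $X=\sum_{j\in S}(i\,j)$. Let $\Psi\ge0$ act on $p\le m$ registers and possibly on a reference system. Let $U$ and $U'$ be the sums of $\Psi_s$ over those $s:[p]\hookrightarrow S\cup\{i\}$ that avoid $i$ and that contain $i$, respectively. Then*
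$$f(X)(U+U')\le2U+2\ell U' .$$

*Proof.* Put $k=|S|$. The claim is immediate if $p=0$ or $p>k+1$. Otherwise define
$$A\zeta=\sum_s|s\rangle\otimes\Psi_s^{1/2}\zeta .$$
Let a permutation $\pi$ of $S\cup\{i\}$ act on the target space by $|s\rangle\otimes\zeta\mapsto|\pi\circ s\rangle\otimes\pi\zeta$, and let $\tilde X$ be the resulting image of $X$. The map $A$ intertwines the two actions, so
$$f(X)(U+U')=A^\dagger f(\tilde X)A .$$

Let $Q$ project onto the tuples containing $i$, and $Q_j$ onto those containing both $i$ and $j$. We have $Q\tilde XQ=\sum_j(i\,j)Q_j$, and $Q_j$ commutes with $(i\,j)$. Thus $\pm Q\tilde XQ\le\sum_jQ_j\le p-1$.

The block matrix $(I-Q)\tilde XQ$ has $k-p+1$ unitary blocks in each column and $p$ in each row. Its squared norm is therefore at most $p(k-p+1)$. Together these bounds give
$$\|\tilde XQ\|^2\le(p-1)^2+p(k-p+1)\le pk\le mn-1 .$$
By the definition of $f$, it follows that $Qf(\tilde X)Q\le\ell Q$. Since $0\le f\le1$,
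$$f(\tilde X)\le2(I-Q)f(\tilde X)(I-Q)+2Qf(\tilde X)Q\le2(I-Q)+2\ell Q .$$
Conjugating by $A$ proves the lemma. □

Fix a record $i$ and a test $\Phi\ge0$. Let $\Phi^J$ be the partial trace of $\Phi$ over the output positions outside $J$, keeping the reference system if there is one. Define
$$G_S=\sum_{J\subseteq[m]}\kappa^{m-|J|}\sum_{s:J\hookrightarrow S}\Phi^J_s,\qquad H=\sum_St^{|S|}\omega_SG_S .$$
The operator $G_S$ commutes with permutations of $S$, and $H$ commutes with all permutations. By the definition of the mechanism,
$$\mathrm{Tr}[\Phi\mathcal M_t(\xi)]=\mathrm{Tr}[Z^{-1}H\xi].\tag{2}$$

For $i\notin S$, put $G'_S=G_{S\cup\{i\}}-G_S$. This collects the terms in which some position $a\in J$ is assigned to $i$. We claim that
$$\mathrm{Tr}[G'_S\zeta]\le b\,\mathrm{Tr}[G_S\zeta]\tag{3}$$
for every positive $\zeta$ in models $\mathsf E$ and $\mathsf R$, and for every positive $\zeta$ of the form $\rho_i\otimes\zeta'$ in model $\mathsf P$.

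- In model $\mathsf P$, the bound $\rho_i\le I$ replaces $\Phi^J$ by $\Phi^{J\setminus\{a\}}$. Each term of $G_S$ arises at most $m$ times, with an extra factor $\kappa^{-1}$.
- In model $\mathsf R$, the same argument applies with the standard inequality $\Phi^J\le D\,I_a\otimes\Phi^{J\setminus\{a\}}$.
- In model $\mathsf E$, apply Lemma 1 to each of the at most $m2^m$ pairs $(J,a)$, with position $a$ as factor $0$. This produces the terms of $G_S$ indexed by $J'\subseteq J\setminus\{a\}$. Their extra factor is at most $2(4m)^m\kappa^{-(|J|-|J'|)}$, where $1\le|J|-|J'|\le m$.

Now define
$$H_0=\sum_{S\not\ni i}t^{|S|}\omega_SG_S,\qquad H'=\sum_{S\not\ni i}t^{|S|}\omega_SG'_S,\qquad Z_0=\sum_{S\not\ni i}t^{|S|}g(|S|)\,\omega_S .$$
By (F2), $\omega_{S\cup\{i\}}=\omega_Sf(X)$. Moreover, $\omega_S$ commutes with $X$, $G_S$ and $G'_S$. Applying Lemma 2 to each $\Phi^J$ gives
$$H_0\le H\le(1+2t)H_0+2t\ell H' .\tag{4}$$
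The identity $(k+1)_p=(k)_p+p(k)_{p-1}$ gives $g(k+1)\le(1+m/\nu)g(k)\le2g(k)$. Hence $Z_0\le Z\le(1+2t)Z_0$. The operators $Z$, $Z_0$ and $H$ commute pairwise, so
$$(1+2t)^{-1}Z_0^{-1/2}HZ_0^{-1/2}\le Z^{-1}H\le Z_0^{-1/2}HZ_0^{-1/2}.\tag{5}$$

Put $F=Z_0^{-1/2}H_0Z_0^{-1/2}$. Apply (3) to $\zeta=\omega_S^{1/2}Z_0^{-1/2}\xi Z_0^{-1/2}\omega_S^{1/2}$. In model $\mathsf P$ this operator has the required form, because $\omega_S$ and $Z_0$ do not act on register $i$. Combining the result with (2), (4), (5) and $\ell b\le1$, we obtain
$$(1+2t)^{-1}\,\mathrm{Tr}[F\xi]\le\mathrm{Tr}[\Phi\mathcal M_t(\xi)]\le(1+4t)\,\mathrm{Tr}[F\xi].$$
Since $F$ acts trivially on register $i$, the number $\mathrm{Tr}[F\xi]$ is the same for two databases adjacent at $i$. The theorem follows from $(1+2t)(1+4t)\le e^{6t}$. □

### C. Proof of Theorem 3

We may assume that $m\beta$ is smaller than any prescribed absolute constant. In particular, $tn/m$ is large. Since $\mathcal M_t$ is permutation invariant, we replace $\xi$ by its average $\bar\xi$ over permutations. This state commutes with every $K_S$.

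*A lower bound on $Z$.* If $h\le1$, then $f\equiv1$. Otherwise,
$$\sum_{c\in\mathbb Z}\ln\frac1{f(c)}\le2\ln h+4\int_0^h\ln\frac hx\,dx\le6h .$$
The contents within a row are distinct. So in both cases $\prod_{x\in\mu}f(c(x))\ge e^{-6rh}$ whenever $\mu$ has at most $r$ rows.

Let $d(\lambda)$ be the number of boxes of $\lambda$ below row $r$, and let $\lambda'$ consist of its first $r$ rows. The element $Z$ is a scalar $Z(\lambda)$ on $\mathcal P_\lambda$. Evaluate it on a vector of $\mathcal P_{\lambda'}\subseteq\mathcal P_\lambda$, and keep only the terms with $S\subseteq[n-d(\lambda)]$. By (F1),
$$Z(\lambda)\ge g(0)\,e^{-6rh}(1+t)^{n-d(\lambda)} .\tag{6}$$
By (F3), the expectation of $d(\lambda)$ in $\bar\xi$ is at most $n\eta$.

*Comparison with independent sampling.* Let $q_0(S)=t^{|S|}/(1+t)^n$. We have $g(k)\le(1+n)^mg(0)$ for $k\le n$, so (6) gives
$$\ln\frac{K_S^2}{q_0(S)}\le m\ln(1+n)+6rh+t\,d(\lambda).$$
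Hence the relative entropy of $\bigoplus_SK_S^2\bar\xi$ with respect to $\bigoplus_Sq_0(S)\bar\xi$ is at most $6\beta tn$.

Let $q(S)$ be the probability of outcome $S$. Let $\sigma_S$ be the resulting state of the registers in $S$, and let $\bar\xi_S$ be the marginal of $\bar\xi$ on them. The chain rule and monotonicity give
$$\mathrm{KL}(q\|q_0)+\sum_Sq(S)\,\mathrm{KL}(\sigma_S\|\bar\xi_S)\le6\beta tn .\tag{7}$$
Call $S$ *good* if $tn/4\le|S|\le2tn$. The Chernoff bound gives $q_0(\text{bad})\le2e^{-tn/16}$. Therefore
$$q(\text{bad})\le\frac{\mathrm{KL}(q\|q_0)+\ln2}{\ln(1/q_0(\text{bad}))}=O(\beta).$$

*The output for a good set.* Let $S$ be good and $k=|S|$. The probability that $J\ne[m]$ is at most $(1+\nu/(k-m))^m-1=O(mt)$. If $J=[m]$, the output is the $m$-register marginal $\sigma_S^{(m)}$ of the permutation-invariant state $\sigma_S$.

Comparing sampling with and without replacement gives
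$$\bar\xi_S\le\frac{n^k}{(n)_k}\bar\rho^{\otimes k}\le e^{k^2/n}\bar\rho^{\otimes k}.$$
The logarithm is operator monotone, and relative entropy with respect to a product state is superadditive. Thus
$$\lfloor k/m\rfloor\,\mathrm{KL}(\sigma_S^{(m)}\|\bar\rho^{\otimes m})\le\mathrm{KL}(\sigma_S\|\bar\rho^{\otimes k})\le\mathrm{KL}(\sigma_S\|\bar\xi_S)+k^2/n .$$
By (7), the sum of $q(S)\,\mathrm{KL}(\sigma_S^{(m)}\|\bar\rho^{\otimes m})$ over good $S$ is $O(m\beta)$. The inequalities of Pinsker and Jensen bound the total error by $O(\beta+mt+\sqrt{m\beta})=O(\sqrt{m\beta})$. □

### D. Proof of Theorem 4

Average $\mathcal M$ over permutations of the input, and over applying $U^{\otimes n}$ before it and $(U^\dagger)^{\otimes m}$ after it. This preserves privacy and accuracy. So we may assume that $\mathcal M$ is permutation invariant and unitarily covariant.

Fix an orthonormal basis of $\mathcal H$. Call its first $r$ vectors *inner letters* and the rest *outer letters*. The symbols $j,j',j_a$ always range over inner letters. Let $\rho$ be the uniform mixture of the inner letters, and put $\sigma=\mathcal M(\rho^{\otimes n})$.

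On any system of registers, let $E_{xy}$ be the sum of $|x\rangle\langle y|$ over those registers. Differentiating covariance gives
$$\mathcal M([E_{xy},T])=[E_{xy},\mathcal M(T)]\quad\text{for every operator }T.\tag{8}$$
Put $\Delta=D-r-m$. Choose $\gamma$ and $D_0$ so that $\Delta\ge D/2\ge2m$ and $(1+mr/\Delta)^m-1\le(1-\alpha)/2$. Implied constants below depend only on $m$ and $\alpha$.

**Step 1: accuracy forces coherence.** For distinct outer letters $w_1,\dots,w_m$, define
$$\theta=\sum_{j_1,\dots,j_m}\langle w_1\cdots w_m|\,\mathcal M\big(E_{w_1j_1}\cdots E_{w_mj_m}\rho^{\otimes n}\big)\,|j_1\cdots j_m\rangle .$$
By covariance, $\theta$ does not depend on the letters chosen. We show that
$$|\theta|\ge(1-\alpha)/2.\tag{9}$$

The operators $E_{w_aj_a}$ commute, and $\rho^{\otimes n}E_{w_aj_a}=0$. So the argument of $\mathcal M$ is an iterated commutator. By (8), its image is
$$\sum_{A\subseteq[m]}(-1)^{|A|}E_{A^c}\,\sigma\,E_A,\qquad E_A=\prod_{a\in A}E_{w_aj_a}.$$
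The contribution of $A=\emptyset$ to $\theta$ is the weight of $\sigma$ on words of inner letters. This is at least $1-\alpha$.

Let $|A|=l\ge1$. Then $\langle w_1\cdots w_m|E_{A^c}$ is a single basis word. The vector $E_A|j_1\cdots j_m\rangle$ is a sum of basis words, indexed by at most $m^l$ placements of the letters $w_a$, $a\in A$. Fix a placement, and bound each matrix entry of $\sigma$ by the mean of the two corresponding diagonal entries. Each diagonal entry occurs at most $r^l$ times on either side as the $j_a$ vary.

Since $\sigma$ is invariant under permutations of the outer letters, the words with $l$ prescribed distinct outer letters in prescribed positions have total weight at most $\Delta^{-l}$. So $A$ contributes at most $(mr/\Delta)^l$ in modulus. Summing over $A$ proves (9). In particular $n\ge m$, since otherwise $\theta=0$.

**Step 2: one register transmits little entanglement.** Put $N=n-1$ and $\rho_N=\rho^{\otimes N}$. Let $\mathcal M_1$ be $\mathcal M$ with all but the first output discarded. We show that
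$$\Gamma:=\sum_{j,j'}\langle j|\mathcal M_1(\rho_N\otimes|j\rangle\langle j'|)|j'\rangle\le\big(1+r/\sqrt n\big)^2 .\tag{10}$$

Purify each input $\rho$ by a maximally entangled copy of $\mathbb C^r$. Consider $Y=\sum_{j,j'}|j\rangle\langle j'|\otimes E_{jj'}$ on the output and the $n$ purifying registers. By permutation invariance, its expectation is $n\Gamma/r$.

The quadratic Casimir operator of $U(r)$ takes the value $\mathsf C(\lambda)=\sum_a\lambda_a(\lambda_a+r+1-2a)$ at highest weight $\lambda$. Regard the inner part of the output as the dual of the defining representation. Its tensor product with the representation $\lambda$ has components of highest weight $\lambda-e_a$. On such a component,
$$Y=\tfrac12\big(\mathsf C(\lambda)+r-\mathsf C(\lambda-e_a)\big)=\lambda_a+r-a .$$
Thus $Y\le I\otimes(\lambda_1+r)$, with $\lambda$ measured on the purifying registers. These registers are maximally mixed, so (F4) gives $n\Gamma/r\le n/r+2\sqrt n+r$. This is (10).

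**Step 3: a database that leaks.** Choose $d=\lfloor(D-r)/m\rfloor$ words $w=w_1\cdots w_m$, using $md$ distinct outer letters. Let $|\phi\rangle=d^{-1/2}\sum_w|w\rangle$. For $\mathbf j=(j_2,\dots,j_m)$, let $L_{w,\mathbf j}=\prod_{a=2}^mE_{w_aj_a}$ act on the first $N$ registers. Define
$$V_{\mathbf j}=d^{-1/2}\sum_wL_{w,\mathbf j}\,\rho_N^{1/2}\otimes|w_1\rangle,\qquad\xi=\frac1{(N)_{m-1}}\sum_{\mathbf j}V_{\mathbf j}V_{\mathbf j}^\dagger .$$
Different placements of the letters $w_a$ give orthogonal terms. So $\mathrm{Tr}[L_{w,\mathbf j}\rho_NL_{w,\mathbf j}^\dagger]=(N)_{m-1}r^{1-m}$, and $\xi$ is a state.

Let $K$ run over Kraus operators of $\mathcal M$, and consider the row vectors
$$x_{K,\mathbf j}=\langle\phi|KV_{\mathbf j},\qquad y_{K,\mathbf j}=\sum_{j_1}\langle j_1,\mathbf j|K\big(\rho_N^{1/2}\otimes|j_1\rangle\big).$$
They satisfy
$$\sum\|x_{K,\mathbf j}\|^2=(N)_{m-1}\langle\phi|\mathcal M(\xi)|\phi\rangle,\qquad\sum\|y_{K,\mathbf j}\|^2\le\Gamma .$$
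The second relation holds because letting $\mathbf j$ range over all letters would give exactly $\Gamma$.

Split $\prod_{a=1}^mE_{w_aj_a}\rho^{\otimes n}$ according to the register that receives $w_1$. Permutation invariance gives
$$\mathcal M\big(L_{w,\mathbf j}\rho_N\otimes|w_1\rangle\langle j_1|\big)=\frac rn\,\mathcal M\Big(\prod_{a=1}^mE_{w_aj_a}\rho^{\otimes n}\Big).$$
The entries of this operator between $\langle w'|$ and an inner word vanish for $w'\ne w$, by covariance under a phase on $w_1$. Hence $\sum x_{K,\mathbf j}\,y_{K,\mathbf j}^\dagger=r\theta/n$. The Cauchy–Schwarz inequality, with (9) and (10), yields
$$\langle\phi|\mathcal M(\xi)|\phi\rangle\ge\frac{r^2|\theta|^2}{n^2(N)_{m-1}(1+r/\sqrt n)^2}=\Omega\Big(\frac u{n^{m+1}}\Big).\tag{11}$$

**Step 4: an adjacent database.** Let $\xi'=\mathrm{Tr}_n\xi\otimes I/D$. The map $\mathcal M'(T)=\mathcal M(T\otimes I/D)$ is covariant, so it also satisfies (8). We have
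$$\mathrm{Tr}_n\xi=\frac1{d\,(N)_{m-1}}\sum_w\chi_w,\qquad\chi_w=\sum_{\mathbf j}L_{w,\mathbf j}\,\rho_NL_{w,\mathbf j}^\dagger .$$
Each $\chi_w$ is invariant under phases on the outer letters. Therefore
$$\langle\phi|\mathcal M'(\chi_w)|\phi\rangle=\frac1d\sum_{w'}\langle w'|\mathcal M'(\chi_w)|w'\rangle .$$
By symmetry among the $\Delta$ outer letters not in $w$, each term with $w'\ne w$ is at most $\mathrm{Tr}\chi_w/(\Delta)_m=(N)_{m-1}/(\Delta)_m$.

For the term $w'=w$, insert the letters one at a time. Define
$$\chi^{(1)}=\rho_N,\qquad\chi^{(a)}=\sum_jE_{w_aj}\,\chi^{(a-1)}E_{jw_a},$$
so that $\chi^{(m)}=\chi_w$. On the output, define $O_a=\prod_{a'\le a}E_{w_{a'}w_{a'}}$, and put $z_a=\mathrm{Tr}[O_a\mathcal M'(\chi^{(a)})]$. Since $|w\rangle\langle w|\le O_m$, the term is at most $z_m$. Symmetry among the outer letters gives $z_1\le m/\Delta$.

Let $a\ge2$, $v=w_a$ and $\chi=\chi^{(a-1)}$. The operator $\chi$ is supported on words that avoid $v$ and have exactly $N-a+2$ inner letters. Hence
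$$\chi^{(a)}=(N-a+2)\chi-\sum_j[E_{jv},[E_{vj},\chi]] .$$
On the output, $[E_{vj},[E_{jv},O_a]]=(E_{vv}-E_{jj})O_{a-1}$. Using (8), we get
$$z_a=(N-a+2-r)\,\mathrm{Tr}\big[E_{vv}O_{a-1}\mathcal M'(\chi)\big]+\sum_j\mathrm{Tr}\big[E_{jj}O_{a-1}\mathcal M'(\chi)\big].$$
The operators $E_{xx}$ sum to $mI$ on the output, so the sum over $j$ is at most $mz_{a-1}$. The first trace is nonnegative, and it is unchanged if $v$ is replaced by any outer letter other than $w_1,\dots,w_{a-1}$. So it is at most $mz_{a-1}/\Delta$. Thus
$$z_a\le m(1+N/\Delta)\,z_{a-1}.$$

For $n\le D$, this gives $z_m=O(1/D)$. Since $d=\Omega(D)$ and $(N)_{m-1}=\Omega(n^{m-1})$, we conclude that
$$\langle\phi|\mathcal M(\xi')|\phi\rangle=O\big(D^{-m}+D^{-2}n^{1-m}\big).\tag{12}$$
The states $\xi$ and $\xi'$ are adjacent in model $\mathsf E$. So (11) and (12) prove part 2.

**Step 5: the other two models.** Keep only the first output, and use Steps 1 and 2 with $m=1$. For an outer letter $v$, put $x^v_K=\langle v|K(\rho_N^{1/2}\otimes|v\rangle)$. As in Step 3,
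$$\sum_Kx_K^vy_K^\dagger=r\theta/n,\qquad\sum_K\|y_K\|^2=\Gamma .$$

In model $\mathsf P$, test the output with $|v\rangle\langle v|$. On $\rho_N\otimes|v\rangle\langle v|$, the test accepts with probability $\sum_K\|x_K^v\|^2=\Omega(u/n^2)$. On the adjacent database $\rho^{\otimes n}$, it accepts with probability at most $1/(D-r)$. This proves part 1.

In model $\mathsf R$, let the last record and the reference be in the state $|\phi\rangle=(D-r)^{-1/2}\sum_v|vv\rangle$, where $v$ ranges over the outer letters. Let the other records be in the state $\rho_N$. Test the output and the reference with $|\phi\rangle\langle\phi|$. By the Cauchy–Schwarz inequality, the acceptance probability is
$$\sum_K\Big\|\frac1{D-r}\sum_vx_K^v\Big\|^2\ge\frac{r^2|\theta|^2}{n^2\Gamma}=\Omega(u/n^2).$$
If the last record is replaced by $\rho$, the reference becomes maximally mixed and independent of the output. The test then accepts with probability at most $(D-r)^{-2}$. This proves part 3. □

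## VII. Discussions and Conclusion

For fixed $m,\varepsilon,\alpha$, we have determined the order of the number of records needed to release $m$ copies of a state of given dimension and rank. By post-processing [1], the same number suffices to run privately any quantum algorithm that consumes those copies. No smaller order suffices for all such algorithms, because the identity is one of them. The three forms of adjacency have polynomially different costs. In the strongest of them, the cost $rD$ already suffices for non-private tomography of the state [6].

### A. Related Work

The averaging query and the depolarizing mechanism are due to Zhou and Ying [1]. Noise-based mechanisms were studied further in [13], [14], and the trade-off between privacy and disturbance in the local model in [15]. The classical counterpart of our task is private sampling. Raskhodnikova et al. [12] showed that one sample from an arbitrary distribution on $D$ symbols needs order $D$ records.

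Aaronson and Rothblum [4] introduced register-wise adjacency for measurements, and showed that privacy on product states does not imply privacy on entangled states. Reference systems are studied by Li, Guan and Ying [5]. Composition for product inputs is treated in [16], [17], and for entangled inputs in [18], [19]. Those composition results concern the privacy of given channels when they are combined. Theorem 4 and Corollary 1 apply to every channel that performs the combined task.

Several of our ideas have earlier sources.

- The weights on subsets combine the exponential mechanism [20] with amplification by subsampling [21].
- Suppressing a deviating register by permutation symmetry goes back to symmetrisation and purification [22], [23]. The second-moment estimate in Lemma 2 is related to the variance of Kerov's transition measure [24].
- Lemma 1 is an approximate, multipartite form of the reduction criterion [25] for exchangeable states. It replaces a finite de Finetti theorem [26], whose dimension-dependent additive error would be too large here.
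- Steps 1 and 3 of the lower bound follow the pattern of fingerprinting arguments [27], in which accuracy forces correlation with one record. The operator in Step 2 and its spectrum are known from port-based teleportation [28].

### B. Topics for Future Research

We have not determined the optimal dependence on $m$, $\varepsilon$ and $\alpha$. In particular, the exponent $m/(m+1)$ is proved only for fixed $m$, and the case where $m$ grows with $D$ remains open. We have also not settled the cost in model $\mathsf E$ for $\delta$ much larger than $D^{-m}$. Finally, it would be interesting to know whether a natural task with classical output has different costs on product and entangled databases.
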